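# γ-ACTIVE CONSTRAINTS FOR CONTINUOUS INEQUALITY SYSTEMS AT ALMOST EVERY LEVEL

Claude

*Autonomous unpublished manuscript*

*In this article, the feasible direction theorem of Martínez-Legaz, Todorov, and Zetina is extended from convex systems with a Slater point to arbitrary systems of continuous inequalities $f_t(x)\le r$ on a separable Banach space. It holds, without any constraint qualification, at every level $r$ outside a single Lebesgue null set, and no Slater level of a convex system is exceptional. We also prove a version in which the tested direction varies in a compact convex set. For locally Lipschitz data and nonexceptional levels, this gives an asymptotic multiplier rule whose constraints are all exactly active at one common nearby point. For convex problems in $\mathbb R^n$ with a Slater point, the rule is also sufficient for optimality. Finally, in $\mathbb R^n$, we characterize the convex inequalities for which the original test is valid, and show that for $C^k$ data it can fail only on a set of levels of zero $1/k$-dimensional Hausdorff measure.*

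**Keywords** Active constraints; Feasible directions; Nonconvex optimization; Semi-infinite programming.

**Mathematics Subject Classification** 90C34; 90C26; 49J52.

## 1. INTRODUCTION

A boundary point of a set defined by infinitely many inequalities may satisfy all of them strictly. For linear systems, Goberna, López, and Todorov [10] dealt with this difficulty by using the constraints that become active within distance $\gamma$ of the point. Martínez-Legaz, Todorov, and Zetina [15] carried these γ-active constraints over to convex systems.

In this article, we consider problems of the form

$$\operatorname{Inf}\ h(x)\qquad \text{s.t. } f_t(x)\le r,\quad t\in T, \tag{1}$$

where $T$ is an arbitrary nonempty set, the $f_t$ are continuous real functions on a separable real Banach space $X$, and $r\in\mathbb R$ is called the *level*. We write $F_r$ for the feasible set and $B$ for the open unit ball. The set of active indices at a point $y\in X$, feasible or not, is $T_r(y):=\{t\in T\mid f_t(y)=r\}$. The set of feasible directions of a set $F$ at $\bar x\in F$ is

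$$D(F,\bar x):=\{d\in X\mid \bar x+sd\in F\text{ for some }s>0\}.$$

The main theorem of [15] is the following test for feasible directions.

**Theorem 1** ([15, Theorem 19]). *Let the $f_t$ be convex functions on $\mathbb R^n$, and suppose that some $\hat x$ satisfies $f_t(\hat x)<r$ for every $t\in T$ (the Slater condition). Let $\bar x\in F_r$ and $\gamma>0$. Then $D(F_r,\bar x)$ contains every $d$ such that $f_t'(y;d)\le0$ whenever $y\in\bar x+\gamma B$ and $t\in T_r(y)$.*

An upper estimate of the normal cone and a necessary optimality condition follow from it [15, Corollaries 21 and 23]. These results differentiate a constraint only at points where it holds with equality.

Other work has removed the Slater condition by using more information about the constraints. Cabot and Thibault [3] and Hantoute and Svensson [13] describe normal cones to convex sublevel sets through ε-subgradients, or through subgradients at nearby points that need not lie on the given level. Caro, Correa, and Hantoute [4] give formulas of these kinds for convex and quasi-convex families, and Pérez-Aros [17] gives fuzzy rules for nonconvex suprema and intersections. These results allow extended-valued functions and nonseparable spaces, but their qualification-free formulas do not retain exact activity.

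A second way to avoid constraint qualifications is to discard a null set of right-hand sides. Sard-type theorems accomplish this for sufficiently smooth data [20], for certain selections of smooth functions [1], and for finite semi-algebraic systems [2]. Some such structure is needed, since a $C^1$ function on $\mathbb R^2$ can have an interval of critical values [21]. For finitely many Lipschitz inequalities, Clarke [5] obtains multipliers for almost every right-hand side, with an exceptional set that depends on the objective.

Without convexity, the Slater condition does not make the test valid.

**Example 2.** Consider $x^3\le r$ in $\mathbb R$. There is a Slater point for every $r$. For $r=0$, the direction $d=1$ passes the test of Theorem 1 at $\bar x=0$, but it is not feasible. At every other level the test is valid.

Our main result, Theorem 11, shows that such levels are always rare. For every system (1), the test is valid at all levels outside one null set, simultaneously for all points, radii, and directions. The direction may even depend on the point $y$ at which it is tested, within a compact convex set. Slater levels of convex systems are not exceptional, so Theorem 1 is a particular case. To state the dual consequences, we use the following sets, where $\partial$ is the Clarke subdifferential and cone denotes the generated convex cone, including $0$.

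**Definition 3.** Let the $f_t$ be locally Lipschitz, $\bar x\in X$, and $\gamma>0$. We put

$$A_r(y):=\operatorname{cone}\bigcup_{t\in T_r(y)}\partial f_t(y),$$

$$W_r(\bar x,\gamma):=\bigcup_{y\in\bar x+\gamma B}\ \bigcup_{t\in T_r(y)}\partial f_t(y),\qquad V_r(\bar x,\gamma):=\bigcup_{y\in\bar x+\gamma B}A_r(y).$$

For convex data, $W_r(\bar x,\gamma)$ is the set of γ-active constraints of [15]. The set $V_r(\bar x,\gamma)\subseteq\operatorname{cone}W_r(\bar x,\gamma)$ combines only constraints that are active at the same point. Theorem 15 gives a multiplier rule in terms of this smaller set, at all nonexceptional levels and for all locally Lipschitz objectives. In the setting of Theorem 1, with a convex objective, the rule characterizes optimality, whereas the condition in terms of $W_r(\bar x,\gamma)$ does not.

Section 2 collects the tools that we need. Section 3 proves the main theorem and its consequences, and shows that its assumptions and the size of its exceptional set are sharp. Section 4 gives criteria for the validity of the original test at a prescribed level in $\mathbb R^n$.

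## 2. PRELIMINARIES

We denote by $S^-$ the negative polar cone of $S$, by $\operatorname{cl}^*$ the weak\* closure in $X^*$, by $|A|$ the Lebesgue measure of $A\subseteq\mathbb R$, and by $\mathcal H^q$ the $q$-dimensional Hausdorff measure. The contingent cone $\operatorname{Tan}(F,\bar x)$ consists of the limits of sequences $d_j$ with $\bar x+s_jd_j\in F$ for some $s_j\downarrow0$. The lower and upper Dini derivatives of $g:X\to\mathbb R$ are

$$\underline Dg(y;d):=\liminf_{\tau\downarrow0}\frac{g(y+\tau d)-g(y)}{\tau},\qquad \overline Dg(y;d):=\limsup_{\tau\downarrow0}\frac{g(y+\tau d)-g(y)}{\tau}.$$

If $g$ is locally Lipschitz, then $\partial g(y)$ is nonempty, convex, and weak\* compact, and

$$\underline Dg(y;d)\le\overline Dg(y;d)\le g^\circ(y;d):=\max_{u\in\partial g(y)}\langle u,d\rangle. \tag{2}$$

If $g$ is continuous and convex, then $\partial g$ is the usual subdifferential and the three terms in (2) equal $g'(y;d)$; see [6].

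We use two classical measure-theoretic facts. The image of a Borel subset of $X$ under a continuous real function is analytic, hence Lebesgue measurable [14]. The critical values of a $C^1$ map between manifolds of equal positive dimension form a null set [19]. We also need the next two known results.

**Proposition 4** (Ekeland [8]). *Let $\Phi$ be a continuous function, bounded below, on a complete metric space $(M,\varrho)$. Given $z_0\in M$ and $\eta>0$, there is $z\in M$ such that $\Phi(z)\le\Phi(z_0)$ and $\Phi(z')\ge\Phi(z)-\eta\varrho(z,z')$ for all $z'\in M$.*

**Proposition 5** (Ferone, Korobkov, and Roviello [9], extending [11]). *If $g\in C^k(\mathbb R^n)$ with $k\ge1$, then*

$$\mathcal H^{n-1}\big(\{y\mid g(y)=r,\ \nabla g(y)=0\}\big)=0\quad\text{for }\mathcal H^{1/k}\text{-almost every }r.$$

This is Theorem 1.1 of the arXiv version of [9], for scalar $C^k$ functions and $q=1/k$. It is used only in Corollary 23.

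The following lemma is a primal form of the multidirectional mean value inequality of Clarke and Ledyaev [7]; see also [12]. We prove the version that we need.

**Lemma 6.** *Let $G:X\to\mathbb R$ be continuous and bounded below, and let $K\subseteq X$ be nonempty, closed, bounded, and convex. Suppose that $G\ge G(x_0)+m$ on $x_0+K$, where $m>0$. Then there are $y\in x_0+[0,1]K$ and $\delta>0$ such that*

$$G(y+\tau d)\ge G(y)+m\tau/4\qquad\text{for all }d\in K,\ \tau\in[0,\delta].$$

*Proof.* Since $K$ is closed and bounded, the set $M:=\{(x,s)\mid s\in[0,1],\ x\in x_0+sK\}$ is closed in $X\times\mathbb R$. It is therefore complete for the metric $\|x-x'\|+|s-s'|$. Let $R:=\sup_{d\in K}\|d\|$. Apply Proposition 4 with

$$\Phi(x,s):=G(x)-ms/2,\qquad z_0:=(x_0,0),\qquad \eta:=\frac{m}{4(1+R)},$$

and call the resulting point $(y,s)$. We have $s<1$, because $\Phi(x,1)\ge\Phi(z_0)+m/2$ for $x\in x_0+K$. Put $\delta:=1-s$. For $d\in K$ and $\tau\in[0,\delta]$, the convexity of $K$ gives $(y+\tau d,s+\tau)\in M$. Hence

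$$G(y+\tau d)-G(y)\ge m\tau/2-\eta\tau(R+1)=m\tau/4.\qquad\square$$

## 3. γ-ACTIVE CONSTRAINTS AT ALMOST EVERY LEVEL

We first study a single function. The results for systems will follow by considering maxima of finitely many constraints.

### 3.1. Crossing Levels

**Definition 7.** A number $r$ is a *crossing level* of a continuous function $g:X\to\mathbb R$ if the following holds. Whenever $\bar x\in X$, $\gamma>0$, and a nonempty compact convex set $Q\subseteq\gamma B$ satisfy

$$g(\bar x)\le r<\min_{\bar x+Q}g, \tag{3}$$

there is $y\in\bar x+\gamma B$ such that $g(y)=r$ and $\underline Dg(y;d)>0$ for all $d\in Q$.

Lemma 6 does not specify the level on which its point $y$ lies. To control this level, we compose $g$ with a function that increases only on the levels that might be missed. In one variable, the idea of neglecting a small set of values goes back to Zygmund's monotonicity criterion (see [18]).

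**Lemma 8.** *Let $g:X\to\mathbb R$ be continuous, $x_0\in X$, and $K\subseteq X$ nonempty, closed, bounded, and convex. For almost every $r$ in*

$$I:=\Big\{r\in\mathbb R\ \Big|\ g(x_0)<r<\inf_{x_0+K}g\Big\},$$

*there is $y\in x_0+[0,1]K$ with $g(y)=r$ and $\underline Dg(y;d)>0$ for all $d\in K$.*

*Proof.* For each integer $j\ge1$, let $P_j$ be the set of points $y\in x_0+[0,1]K$ such that

$$g(y+\tau d)\ge g(y)+\tau/j\qquad\text{for all }d\in K,\ \tau\in[0,1/j].$$

The set $x_0+[0,1]K$ is closed and $g$ is continuous, so each $P_j$ is closed. Thus $P:=\bigcup_jP_j$ is a Borel set, and $g(P)$ is measurable. It suffices to show that $I\setminus g(P)$ is null.

Suppose it is not. Then it contains a compact set $A$ with $m:=|A|>0$. Define

$$\psi(a):=\big|A\cap\,]-\infty,a]\big|,\qquad G:=\psi\circ g.$$

The function $\psi$ is bounded, nondecreasing, 1-Lipschitz, and locally constant outside $A$. Since $A\subseteq I$, we have $G(x_0)=0$ and $G=m$ on $x_0+K$. Lemma 6 gives $y\in x_0+[0,1]K$ and $\delta>0$ with

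$$\psi(g(y+\tau d))-\psi(g(y))\ge m\tau/4>0\qquad\text{for all }d\in K,\ \tau\in\,]0,\delta]. \tag{4}$$

If $g(y)\notin A$, then $G$ is constant near $y$, contrary to (4). Hence $g(y)\in A$. On the other hand, $\psi$ is nondecreasing and 1-Lipschitz, so (4) implies $g(y+\tau d)-g(y)\ge m\tau/4$ for the same $d$ and $\tau$. Therefore $y\in P$, which contradicts $A\cap g(P)=\emptyset$. □

**Proposition 9.** *Almost every real number is a crossing level of a given continuous function $g:X\to\mathbb R$.*

*Proof.* Let $\Delta$ be a countable dense subset of $X$. There are countably many pairs $(x_0,K)$ with $x_0\in\Delta$ and $K=\operatorname{conv}J+\rho\operatorname{cl}B$, where $J\subseteq\Delta$ is finite and nonempty and $\rho>0$ is rational. Let $N$ consist of the null sets excluded in Lemma 8 for these pairs, together with the values of $g$ at its local minimizers. There are only countably many such values, since each is the infimum of $g$ over a member of a fixed countable base of $X$. Thus $N$ is null.

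Let $r\notin N$, and let $\bar x$, $\gamma$, and $Q\subseteq\gamma B$ be as in Definition 7. By (3) and compactness, there are $r'>r$ and a rational $\rho>0$ such that

$$g>r'\ \text{ on }\ \bar x+Q+3\rho B,\qquad \max_{d\in Q}\|d\|+3\rho<\gamma.$$

Choose a finite set $J\subseteq\Delta\cap(Q+\rho B)$ with $Q\subseteq J+\rho B$, and put $K:=\operatorname{conv}J+\rho\operatorname{cl}B$. As $Q$ is convex,

$$Q\subseteq K\subseteq Q+2\rho B.$$

Either $g(\bar x)<r$, or $g(\bar x)=r$ and $\bar x$ is not a local minimizer. In both cases the open set $\{g<r\}\cap(\bar x+\rho B)$ is nonempty, so it contains some $x_0\in\Delta$. Then

$$g(x_0)<r<r'\le\inf_{x_0+K}g.$$

Since $r\notin N$, there is $y\in x_0+[0,1]K\subseteq\bar x+\gamma B$ with $g(y)=r$ and $\underline Dg(y;d)>0$ for all $d\in K$, and in particular for all $d\in Q$. □

**Proposition 10.** *If $g:X\to\mathbb R$ is continuous and convex, then every $r>\inf_Xg$ is a crossing level of $g$.*

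*Proof.* Take $\hat x$ with $g(\hat x)<r$, and let $\bar x$, $\gamma$, and $Q$ be as in Definition 7. For small $\lambda>0$, the point $x_0:=(1-\lambda)\bar x+\lambda\hat x$ satisfies $g(x_0)<r<\min_{x_0+Q}g$ and $x_0+[0,1]Q\subseteq\bar x+\gamma B$. Define

$$w(s):=\min_{x_0+sQ}g,\qquad s\ge0.$$

This function is continuous because $Q$ is compact. It is convex because $aQ+bQ=(a+b)Q$ for $a,b\ge0$. As $w(0)<r<w(1)$, there are $s\in\,]0,1[$ and $y\in x_0+sQ$ with $g(y)=w(s)=r$. For $d\in Q$ and $\tau>0$, we get

$$g(y+\tau d)\ge w(s+\tau)\ge r+\tau\,\frac{r-w(0)}{s}.$$

Hence $\underline Dg(y;d)>0$. □

### 3.2. γ-Active Constraints and Feasible Directions

We can now prove the main result.

**Theorem 11.** *Let $X$ be a separable Banach space, and let $f_t:X\to\mathbb R$, $t\in T$, be continuous. There is a Lebesgue null set $E\subseteq\mathbb R$ such that the following statements hold for all $r\notin E$, $\bar x\in F_r$, and $\gamma>0$:*

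(i) *Let $d\in X$ satisfy $\underline Df_t(y;d)\le0$ for all $y\in\bar x+\gamma B$ and $t\in T_r(y)$. Then $\bar x+sd\in F_r$ whenever $s\ge0$ and $s\|d\|\le\gamma$.*

(ii) *Let $Q\subseteq X$ be nonempty, compact, and convex. Suppose that for each $y\in\bar x+\gamma B$ there is $d_y\in Q$ with $\overline Df_t(y;d_y)\le0$ for all $t\in T_r(y)$. Then $(\bar x+sQ)\cap F_r\ne\emptyset$ whenever $s\ge0$ and $sQ\subseteq\gamma B$.*

*If the $f_t$ are convex, then $E$ can be chosen to contain no level at which every finite subsystem has a Slater point.*

*Proof.* The sets $\{(x,r)\mid f_t(x)>r\}$ are open in the second countable space $X\times\mathbb R$, so countably many of them have the same union as the whole family. Hence there is a nonempty countable set $T_0\subseteq T$ such that

$$F_r=\{x\mid f_t(x)\le r\text{ for all }t\in T_0\}\qquad\text{for every }r\in\mathbb R. \tag{5}$$

For finite nonempty $S\subseteq T_0$, put $f_S:=\max_{t\in S}f_t$. Let $E$ be the set of numbers that fail to be a crossing level of at least one $f_S$. Proposition 9 shows that $E$ is null, and Proposition 10 gives the last assertion. Fix $r\notin E$.

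(i) Since $F_r$ is closed, it suffices to consider $0<s\|d\|<\gamma$. If $\bar x+sd\notin F_r$, then $f_t(\bar x)\le r<f_t(\bar x+sd)$ for some $t\in T_0$. Definition 7, applied to $f_t$ and the set $\{sd\}$, gives $y\in\bar x+\gamma B$ with $t\in T_r(y)$ and $\underline Df_t(y;d)>0$. This contradicts the hypothesis.

(ii) The case $s=0$ is clear. Let $s>0$, and suppose that $\bar x+sQ$ does not meet $F_r$. By (5) and compactness, there is a finite set $S\subseteq T_0$ with $f_S>r$ on $\bar x+sQ$. Since $r$ is a crossing level of $f_S$, there is $y\in\bar x+\gamma B$ with $f_S(y)=r$ and $\underline Df_S(y;d)>0$ for all $d\in Q$. By continuity, $f_S$ coincides near $y$ with the maximum of the functions $f_t$, $t\in S\cap T_r(y)$. Consequently,

$$0<\overline Df_S(y;d_y)=\max_{t\in S\cap T_r(y)}\overline Df_t(y;d_y)\le0,$$

which is impossible. □

From now on, $E$ denotes the set constructed in this proof. Theorem 1 follows from (i) and the last assertion of Theorem 11.

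The next example shows that the test can fail on any given null set of levels, even for one Lipschitz constraint on the line.

**Example 12.** Let $N\subseteq\mathbb R$ be null, and choose open sets $U_j\supseteq N$ with $|U_j|\le2^{-j}$. The function

$$p(r):=r+\sum_{j\ge1}\big|U_j\cap\,]-\infty,r]\big|$$

is an increasing homeomorphism of $\mathbb R$, with derivative $+\infty$ at every point of $N$. Its inverse $f$ is 1-Lipschitz. For $r\in N$, the inequality $f(x)\le r$ has solution set $]-\infty,p(r)]$. It is active only at $p(r)$, where $f'=0$. Thus $d=1$ passes the test at $p(r)$ without being feasible.

Continuity cannot be weakened to lower semicontinuity, and separability cannot be omitted.

**Example 13.** (a) Let $f=0$ on $]-\infty,0]$ and $f=1$ on $]0,+\infty[$. For every $r\in\,]0,1[$, the inequality $f(x)\le r$ is nowhere active, yet $1\notin D(F_r,0)$.

(b) Let $(e_a)_{0<a<1}$ be an orthonormal basis of a nonseparable Hilbert space, and consider the Lipschitz function

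$$f(x):=\inf_{0<a<1}\min\{1,\ a+9\|x-e_a\|^2\}.$$

For $r\in\,]0,1[$, it equals $\min\{1,r+9\|x-e_r\|^2\}$ on $e_r+\frac13B$. The only point of this ball with $f\le r$ is $e_r$, and the derivative of $f$ vanishes there. Hence (i) fails at every level in $]0,1[$.

### 3.3. γ-Active Constraints and Optimality

Statement (i) extends [15, Corollaries 20 and 21] as follows.

**Corollary 14.** *Let the $f_t$ be locally Lipschitz, $r\notin E$, $\bar x\in F_r$, and $\gamma>0$. Then*

$$W_r(\bar x,\gamma)^-\subseteq D(F_r,\bar x)\qquad\text{and}\qquad D(F_r,\bar x)^-\subseteq\operatorname{cl}^*\operatorname{cone}W_r(\bar x,\gamma).$$

*Proof.* The first inclusion follows from (2) and Theorem 11(i). The second follows from the first by the bipolar theorem. □

Statement (ii) allows us to use only constraints that are active at a common point.

**Theorem 15.** *Let $h$ and the $f_t$ be locally Lipschitz, $r\notin E$, and $\bar x\in F_r$. Suppose that $h^\circ(\bar x;d)\ge0$ for all $d\in\operatorname{Tan}(F_r,\bar x)$, as is the case when $\bar x$ is a local solution of (1). Then*

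$$(-\partial h(\bar x))\cap\bigcap_{\gamma>0}\operatorname{cl}^*V_r(\bar x,\gamma)\ne\emptyset. \tag{6}$$

*In particular,*

$$\operatorname{Tan}(F_r,\bar x)^-\subseteq\bigcap_{\gamma>0}\operatorname{cl}^*V_r(\bar x,\gamma). \tag{7}$$

*Proof.* At a local solution, the Lipschitz property gives $\overline Dh(\bar x;d)\ge0$ for every contingent direction $d$, so the hypothesis holds by (2).

Fix $\gamma,\varepsilon>0$ and a finite-dimensional subspace $L\subseteq X$. Consider the compact convex set

$$Q:=\{d\in L\mid\|d\|\le1,\ h^\circ(\bar x;d)\le-\varepsilon\}.$$

We claim that some $y\in\bar x+\gamma B$ satisfies

$$Q\cap A_r(y)^-=\emptyset. \tag{8}$$

This is clear if $Q$ is empty. If it is not, there is $s\in\,]0,\gamma[$ with $(\bar x+sQ)\cap F_r=\emptyset$, since otherwise the compact set $Q$ would contain a contingent direction. By Theorem 11(ii), there is $y\in\bar x+\gamma B$ such that each $d\in Q$ satisfies $\overline Df_t(y;d)>0$ for some $t\in T_r(y)$. Now (2) gives (8).

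Let $Z\subseteq L^*$ be the convex set of restrictions to $L$ of the elements of $\partial h(\bar x)+A_r(y)$. Suppose that $\operatorname{dist}(0,Z)>\varepsilon$. By separation, there is a unit vector $d\in L$ with

$$\langle v+u,d\rangle\le-\varepsilon\qquad\text{for all }v\in\partial h(\bar x),\ u\in A_r(y).$$

Since $A_r(y)$ is a cone, this forces $d\in A_r(y)^-$. Taking $u=0$ gives $d\in Q$, which contradicts (8). Therefore there are $v\in\partial h(\bar x)$ and $u\in V_r(\bar x,\gamma)$ with $\|(v+u)|_L\|\le2\varepsilon$.

These pairs $(v,u)$ form a net as $\gamma$ and $\varepsilon$ decrease and $L$ increases, and $v+u\to0$ in the weak\* topology. Along a subnet, $v$ converges weak\* to some $\bar v\in\partial h(\bar x)$, and so $u\to-\bar v$. For each fixed $\gamma>0$, the vectors $u$ eventually belong to $V_r(\bar x,\gamma)$. This proves (6).

To obtain (7), apply (6) to $h=-\xi$ with $\xi\in\operatorname{Tan}(F_r,\bar x)^-$. □

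In $\mathbb R^n$, Carathéodory's theorem makes (6) explicit. There are $v\in\partial h(\bar x)$, points $y_j\to\bar x$, and sets $S_j\subseteq T$ with at most $n$ elements such that

$$f_t(y_j)=r\ \text{ for all }t\in S_j,\qquad v+\sum_{t\in S_j}\lambda_{t,j}u_{t,j}\to0,$$

for suitable $\lambda_{t,j}\ge0$ and $u_{t,j}\in\partial f_t(y_j)$. The points $y_j$ need not be feasible.

**Remark 16.** A rule with approximate activity, in the spirit of [3, 13, 17], follows at every level $r$, exceptional or not. If the compact set $\bar x+sQ$ misses $F_r=\bigcap_{r'>r}F_{r'}$, it also misses $F_{r'}$ for some $r'\in\,]r,r+\gamma[\,\setminus E$. Applying Theorem 11(ii) at the level $r'$ in the proof above, we obtain (6) and (7) with $V_r(\bar x,\gamma)$ replaced by $\bigcup_{r<r'<r+\gamma}V_{r'}(\bar x,\gamma)$.

In the setting of [15], the estimate (7) is exact.

**Corollary 17.** *Let $h$ and the $f_t$ be convex functions on $\mathbb R^n$, and suppose that every finite subsystem has a Slater point at the level $r$. For every $\bar x\in F_r$,*

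$$D(F_r,\bar x)^-=\bigcap_{\gamma>0}\operatorname{cl}V_r(\bar x,\gamma),$$

*and $\bar x$ solves (1) if and only if (6) holds.*

*Proof.* We have $r\notin E$ and, by convexity, $\operatorname{Tan}(F_r,\bar x)=\operatorname{cl}D(F_r,\bar x)$. Thus (7) gives one inclusion. For the other, let $u_j\to\xi$ with $u_j\in A_r(y_j)$ and $y_j\to\bar x$. The subgradient inequality gives $\langle u_j,x-y_j\rangle\le0$ for all $x\in F_r$. In the limit, $\langle\xi,x-\bar x\rangle\le0$, so $\xi\in D(F_r,\bar x)^-$.

Condition (6) is necessary by Theorem 15. If it holds, some $v\in\partial h(\bar x)$ has $-v\in D(F_r,\bar x)^-$, and then $h(x)-h(\bar x)\ge\langle v,x-\bar x\rangle\ge0$ for all $x\in F_r$. □

The corollary becomes false if $V_r(\bar x,\gamma)$ is replaced by $\operatorname{cone}W_r(\bar x,\gamma)$.

**Example 18.** In $\mathbb R^2$, let $h(x):=-x_1$ and consider the system

$$x_2-\tfrac1j\le0,\qquad -x_2-\tfrac1j\le0,\qquad x_2+\tfrac{x_1-1}{j}\le0,\qquad j=1,2,\dots$$

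Its solution set is $]-\infty,1]\times\{0\}$. The origin is a Slater point and is not optimal. For $j>1/\gamma$, the set $W_0(0,\gamma)$ contains $(0,-1)$ and $(1/j,1)$. Hence $-\nabla h=(1,0)\in\operatorname{cone}W_0(0,\gamma)$ for every $\gamma>0$. The origin therefore satisfies the γ-active optimality condition of [15, Corollary 23(ii)] for all radii, whereas it violates (6) by Corollary 17.

## 4. γ-ACTIVE CONSTRAINTS AT A PRESCRIBED LEVEL

Apart from its last assertion, Theorem 11 does not say whether the test is valid at a given level. In this section we study this question for statement (i), with $X=\mathbb R^n$.

**Definition 19.** An inequality $g\le r$ is *testable* if statement (i) of Theorem 11 holds for the system formed by this inequality alone, for all feasible $\bar x$, all $\gamma>0$, and all $d$.

The step length in (i) does not depend on the constraint. Therefore (i) holds for a system at the level $r$ as soon as $f_t\le r$ is testable for every $t$ in the set $T_0$ of (5).

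### 4.1. Convex Constraints

It is shown in [15, Example 22] that the Slater condition cannot simply be deleted from Theorem 1. For a single inequality, the following theorem gives its exact replacement. Here ri and rbd denote the relative interior and the relative boundary.

**Theorem 20.** *Let $g:\mathbb R^n\to\mathbb R$ be convex, $C:=\{g\le r\}\ne\emptyset$, and $L:=\operatorname{span}(C-C)$. The following statements are equivalent:*

(i) *The inequality $g\le r$ is testable.*

(ii) *For all $\bar x\in C$ and $\gamma>0$, the set $D(C,\bar x)$ contains every $d$ such that $g'(y;d)\le0$ whenever $y\in\bar x+\gamma B$ and $g(y)=r$.*

(iii) *Both of the following conditions hold:*

  (a) *$g'(y;d)>0$ for all $y\in\operatorname{ri}C$ and $d\notin L$;*

  (b) *the points $y\in\operatorname{rbd}C$ at which $g'(y;e)>0$ for some $e\in L$ are dense in $\operatorname{rbd}C$.*

*Proof.* If there is a Slater point $\hat x$, then $L=\mathbb R^n$, and every boundary point $y$ of $C$ satisfies $g(y)=r$ and $g'(y;y-\hat x)>0$. Thus (iii) holds in this case. If there is no Slater point, then $g=r$ on $C$. In both cases $g=r$ on $\operatorname{rbd}C$.

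(i) ⇒ (ii). This is immediate.

(ii) ⇒ (iii). We may assume that $g=r$ on $C$. Let $y\in\operatorname{ri}C$ and $u\in\partial g(y)$. Then $\langle u,z-y\rangle\le0$ for all $z\in C$, so $u\in L^\perp$. It follows that $u\in\partial g(z)$ for all $z\in C$. Thus $\partial g$ is constant on $\operatorname{ri}C$, where it is contained in $L^\perp$.

Suppose that $g'(y;d)\le0$ for some $y\in\operatorname{ri}C$. Then $d$ passes the test in any ball around $y$ that misses $\operatorname{rbd}C$, and so $d\in D(C,y)=L$. This proves (a).

If (b) fails, every $d\in L$ passes the test in some ball around a point $\bar x\in\operatorname{rbd}C$. Then $L\subseteq D(C,\bar x)$, which is impossible at a relative boundary point.

(iii) ⇒ (i). Let $\bar x\in C$, and let $d$ pass the test in $\bar x+\gamma B$. If $L\ne\mathbb R^n$, then $g=r$ on $C$, and the ball meets $\operatorname{ri}C$. So (a) shows that $d\in L$ in every case.

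Suppose that $\bar x+sd\notin C$ with $0<s\|d\|<\gamma$. Choose $x_0\in\operatorname{ri}C$ so close to $\bar x$ that $x_0+sd\notin C$ and $[x_0,x_0+sd]\subseteq\bar x+\gamma B$. This segment meets $\operatorname{rbd}C$ at a point $x_0+s_0d$ with $s_0>0$. By (b), there are $y\in\operatorname{rbd}C$ near that point and $e\in L$ such that

$$y\in\bar x+\gamma B,\qquad y-s_0d\in\operatorname{ri}C,\qquad g'(y;e)>0.$$

Take $u\in\partial g(y)$ with $\langle u,e\rangle>0$. For small $\theta>0$ we have $y-s_0d+\theta e\in C$, and hence $s_0\langle u,d\rangle\ge\theta\langle u,e\rangle>0$. Therefore $g'(y;d)>0$, a contradiction. The case $s\|d\|=\gamma$ follows because $C$ is closed. □

A testable inequality may have no Slater point and a vanishing gradient at almost every boundary point.

**Example 21.** Let $(u_j)$ be a dense sequence of distinct points of the unit circle, and let

$$g(x):=\sum_{j\ge1}2^{-j}\max\{\langle u_j,x\rangle-1,\ 0\},\qquad x\in\mathbb R^2.$$

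Then $g\ge0$, and $\{g\le0\}$ is the closed unit disc. Directional derivatives can be computed term by term, by dominated convergence. This gives $g'(u_j;u_j)=2^{-j}$ and $\partial g(y)=\{0\}$ at every other point $y$ of the circle. By Theorem 20, the inequality $g\le0$ is testable.

### 4.2. Smooth Constraints

For a smooth function, a level may contain many critical points without affecting the test.

**Proposition 22.** *Let $g\in C^1(\mathbb R^n)$ and $Z:=\{y\mid g(y)=r,\ \nabla g(y)=0\}$. If $\mathcal H^{n-1}(Z)=0$ and $Z$ contains no local minimizer of $g$, then $g\le r$ is testable.*

*Proof.* Suppose that $g(\bar x)\le r<g(\bar x+sd)$ with $0<s\|d\|<\gamma$. It suffices to find $y\in\bar x+\gamma B$ with $g(y)=r$ and $\langle\nabla g(y),d\rangle>0$. Since no local minimizer has value $r$, the open set

$$U:=\{x\mid g(x)<r<g(x+sd),\ \|x-\bar x\|<\gamma-s\|d\|\}$$

is nonempty. Let $\pi$ be the orthogonal projection onto $d^\perp$, and put

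$$\Sigma:=\{y\mid g(y)=r,\ \langle\nabla g(y),d\rangle=0\}.$$

If $n=1$, then $\Sigma=Z=\emptyset$. If $n\ge2$, then $\Sigma\setminus Z$ is the critical set of the restriction of $\pi$ to the $C^1$ hypersurface $\{g=r\}\setminus Z$. Its projection is null in $d^\perp$ by Sard's theorem, and $\pi(Z)$ is null by hypothesis. As $\pi(U)$ is nonempty and open, in both cases there is $x_0\in U$ with $\pi(x_0)\notin\pi(\Sigma)$.

Let $y$ be the first point of the segment from $x_0$ to $x_0+sd$ at which $g=r$. Then $y\in\bar x+\gamma B$ and $\langle\nabla g(y),d\rangle\ge0$. The inequality is strict because $y\notin\Sigma$. □

**Corollary 23.** *If $f_t\in C^k(\mathbb R^n)$ for all $t\in T$, where $k\ge1$, then the levels at which statement (i) of Theorem 11 fails form an $\mathcal H^{1/k}$-null set.*

*Proof.* Each $f_t$ takes only countably many values at its local minimizers, as noted in the proof of Proposition 9. By Propositions 5 and 22, the inequality $f_t\le r$ is therefore testable for $\mathcal H^{1/k}$-almost every $r$. It remains to take the union of the exceptional sets over the countable set $T_0$. □

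The exponent $1/k$ does not depend on $n$, whereas the corresponding exponent for critical values is $n/k$ (see [9]). Our last example shows that it cannot be lowered.

**Example 24.** Let $0<a<1/2$ and $0<b<a^k$, and let $C_a,C_b\subseteq[0,1]$ be the symmetric Cantor sets with ratios $a$ and $b$. Fix a smooth increasing bijection $\theta$ of $[0,1]$ whose derivatives of all positive orders vanish at the endpoints. Let $f$ be the increasing homeomorphism of $[0,1]$ that maps each gap of $C_a$ onto the corresponding gap of $C_b$ by an affine copy of $\theta$. Extend $f$ continuously to $\mathbb R$ by constants.

On the gaps of generation $m$, the derivative of order $j$ is $O((b/a^j)^m)$ for $1\le j\le k$. Hence the first derivatives on the gaps, extended by zero and grouped by generation, form a series converging in $C^{k-1}$. Since $|C_b|=0$, the function $f$ is the integral of this sum. Thus $f\in C^k(\mathbb R)$ and $f'=0$ on $C_a$.

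For each $r\in C_b\cap\,]0,1[$, the direction $d=1$ passes the test at $f^{-1}(r)$ and is not feasible. These levels form a set of Hausdorff dimension $\log2/\log(1/b)$, which can be made arbitrarily close to $1/k$.

## REFERENCES

1. L. Barbet, M. Dambrine, A. Daniilidis, and L. Rifford (2016). Sard theorems for Lipschitz functions and applications in optimization. *Israel J. Math.* 212:757–790.
2. J. Bolte, A. Hochart, and E. Pauwels (2018). Qualification conditions in semialgebraic programming. *SIAM J. Optim.* 28:1867–1891.
3. A. Cabot and L. Thibault (2014). Sequential formulae for the normal cone to sublevel sets. *Trans. Amer. Math. Soc.* 366:6591–6628.
4. S. Caro, R. Correa, and A. Hantoute (2026). Normal cones to sublevel sets of convex and quasi-convex supremum functions. arXiv:2602.10342.
5. F. H. Clarke (1976). A new approach to Lagrange multipliers. *Math. Oper. Res.* 1:165–174.
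6. F. H. Clarke (1983). *Optimization and Nonsmooth Analysis.* Wiley, New York.
7. F. H. Clarke and Yu. S. Ledyaev (1994). Mean value inequalities in Hilbert space. *Trans. Amer. Math. Soc.* 344:307–324.
8. I. Ekeland (1974). On the variational principle. *J. Math. Anal. Appl.* 47:324–353.
9. A. Ferone, M. V. Korobkov, and A. Roviello (2020). On some universal Morse–Sard type theorems. *J. Math. Pures Appl.* 139:1–34. arXiv:1706.05266.
10. M. A. Goberna, M. A. López, and M. I. Todorov (2003). Extended active constraints in linear optimization with applications. *SIAM J. Optim.* 14:608–619.
11. P. Hajłasz, M. V. Korobkov, and J. Kristensen (2017). A bridge between Dubovitskiĭ–Federer theorems and the coarea formula. *J. Funct. Anal.* 272:1265–1295.
12. M. Hamamdjiev, M. Ivanov, and N. Zlateva (2024). A primal approach to the Clarke–Ledyaev inequality. arXiv:2412.15640.
13. A. Hantoute and A. Svensson (2017). A general representation of δ-normal sets to sublevels of convex functions. *Set-Valued Var. Anal.* 25:651–678.
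14. A. S. Kechris (1995). *Classical Descriptive Set Theory.* Springer, New York.
15. J. E. Martínez-Legaz, M. I. Todorov, and C. A. Zetina (2014). γ-Active constraints in convex semi-infinite programming. *Numer. Funct. Anal. Optim.* 35:1078–1094.
16. R. T. Rockafellar (1970). *Convex Analysis.* Princeton University Press, Princeton, NJ. (General reference for the convex analysis used in Sections 3.3 and 4.1.)
17. P. Pérez-Aros (2019). Subdifferential formulae for the supremum of an arbitrary family of functions. *SIAM J. Optim.* 29:1714–1743.
18. S. Saks (1937). *Theory of the Integral*, 2nd ed. Monografie Matematyczne, Warsaw.
19. A. Sard (1942). The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48:883–890.
20. J. E. Spingarn and R. T. Rockafellar (1979). The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4:425–430.
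21. H. Whitney (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1:514–517.
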